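# HOW MUCH VARIANCE DOES PATCH AGGREGATION REMOVE? A SQUARED-LOGARITHM LAW FOR FLAT AND PERIODIC IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In patch-based denoising, a pixel receives one estimate from each of the $d$ patches that contain it. Averaging these estimates would divide the variance by $d$ if they were independent. We determine the true factor when each patch selects $n$ nearest neighbors among $K$ exact replicas. Let $L=\log(eK/n)$. For flat or periodic images, and in the limit of large convex patches, the factor is of order $L^2$. This holds under Gaussian, impulse or mixed noise, for the Euclidean distance and, unless the noise ratio is close to one, for the order-statistic distance of Delon and Desolneux. In the same limit, discs are the worst patch shapes and triangles are the best convex ones. For flat images and non-overlapping replicas, we also treat square patches of every size. In that setting, with Gaussian noise, the Euclidean distance and $n\le d$, the aggregated variance is of order $\sigma^2\big(1/(nL^2)+\min(1,L/d)\big)$.

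**Key words.** denoising, impulse noise, non local methods, patch aggregation, nearest neighbors, noise stability, covariogram.

## 1. Introduction

Patch-based denoisers restore each patch of an image from the patches that resemble it [4, 6]. Since patches overlap, every pixel is restored many times, and a last step merges these restorations. This step, called aggregation or reprojection, is used by most successful patch-based methods [15].

Delon and Desolneux [8] use it in their scheme for impulse and mixed noise. Each patch selects its $n$ nearest neighbors, and a pixel collects the votes of all the $d=(2f+1)^2$ patches that cover it. They observe that averaging would divide the variance by $d$ for independent estimates. They add that overlapping patches are not independent, and that the results improve nonetheless. This raises a question: *by what factor is the variance really divided?*

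Salmon and Strozecki [20] compare several reprojection rules, and Saint-Dizier, Delon and Bouveyron [19] give a probabilistic framework for them. Risk analyses of non-local means can be found in [1, 10]. Frosio and Kautz [11] study the tendency of nearest neighbors to reproduce the noise of the reference patch. Non-square patches are used in [7] to follow the image geometry. To our knowledge, the variance reduction due to aggregation has not been determined when the neighbors are selected on the noisy data.

We answer the question in the ideal situation where all $K$ candidates are exact replicas in the clean image. With $L=\log(eK/n)$, the results are as follows.

- **Large patches.** For periodic images and the distances listed in Theorem 4.1, the factor converges as the patch grows, to a limit that does not depend on the noise. For convex patches this limit is of order $L^2$. For squares it is equivalent to $L^2/6$ when $n$ and $K/n$ tend to infinity (Theorem 4.3).
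- **Shapes.** The limit is smallest for discs and, among convex shapes, largest for triangles (Theorem 5.1). For flat images and non-overlapping replicas, deleting pixels of the patch at random raises it to a power of $K/n$ (Theorem 5.2).
- **Square patches of any size.** For flat images and non-overlapping replicas, aggregation multiplies the effective number of votes by at most $CL^2$, for every noise law and every additive distance (Theorem 3.1). With Gaussian noise, the Euclidean distance and $n\le d$, we find the variance up to absolute constants. The best choice of $K$ improves on $\sigma^2/n$ by a factor of order $(d/n)^{2/3}$ (Theorem 3.2).

The squared logarithm has a simple explanation. The distance of a selected candidate lies about $\sqrt L$ standard deviations below the mean, and only $1/\sqrt L$ below the selection threshold. Renewing a fraction $\varepsilon$ of the pixels pulls it back by $\varepsilon\sqrt L$. The list of neighbors therefore survives shifts of $1/L$ times the patch width, in each of two directions.

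Our proofs use the noise-stability arguments of Peres [17] and Kane [14], and the Gaussian inequalities of Nelson [16] and Borell [2]. For $n=1$, the overlap of two lists is a concurrence probability in the sense of [9]. The argument for triangles follows the method of Gardner and Zhang [12].

Section 2 defines the gain of aggregation. Section 3 deals with finite patches, Section 4 with large ones, and Section 5 with the choice of the shape.

## 2. Aggregation of nearest-neighbor estimates

**2.1. Noise model and distances.** As in [8], the observed image on $\mathbb Z^2$ is
$$U=(1-T)(u^0+W)+TV. \tag{2.1}$$
All the variables $T(z),W(z),V(z)$ are independent. The variable $T(z)$ is Bernoulli with parameter $p<1$, $W(z)\sim\mathcal N(0,\sigma^2)$, and $V(z)$ is uniform on $\{0,\dots,M\}$, with $M\ge1$. We exclude $p=\sigma=0$. When $\sigma=0$, we assume that $u^0$ takes its values in $\{0,\dots,M\}$. The image $u^0$ is *flat* if it is constant, and *periodic* if it is invariant under a subgroup of $\mathbb Z^2$ of finite index.

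A patch domain is a set $\Omega\subset\mathbb Z^2$ of $d$ pixels. A distance is *additive* if it has the form $\sum_z\psi(P(z)-Q(z))$ for a real measurable function $\psi$. Examples are the Euclidean distance, which we always take squared, and minus the logarithm of the generalized likelihood ratio considered in [8]. The distance adopted in [8] is not additive:
$$D_{\rm weighted}(P,Q)=\sum_{k=1}^d \mathbb P[\nu\ge k]\,|P-Q|^2_{(k)}. \tag{2.2}$$
Here the differences are sorted in increasing order, and $\nu$ is binomial with parameters $d$ and $q=(1-p)^2$.

**2.2. The gain of aggregation.** We restore the pixel $0$, which belongs to the supports $\Omega-\delta$, $\delta\in\Omega$. The candidates are given by distinct nonzero offsets $\tau_1,\dots,\tau_K$, which are periods of $u^0$. Set $\tau_0=0$ and $U_j(z)=U(z+\tau_j)$.

Let $D_j(\delta)$ be the distance between the restrictions of $U_0$ and $U_j$ to $\Omega-\delta$. Let $J_\delta\subset\{1,\dots,K\}$ index the $n$ smallest distances, with ties broken by index. For a function $\varphi$ of the gray level, the single-patch and aggregated estimates are
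$$\hat\varphi_\delta=\frac1n\sum_{j\in J_\delta}\varphi(U_j(0)),\qquad \hat\varphi=\frac1d\sum_{\delta\in\Omega}\hat\varphi_\delta=\sum_{j=1}^K w_j\,\varphi(U_j(0)),$$
where $w_j=\#\{\delta: j\in J_\delta\}/(nd)$.

When $\varphi$ is the identity we write $\hat u_\delta$ and $\hat u$. Other choices of $\varphi$ give the bins of the merged histogram of [8] and its normalized log-likelihood. The reference patch is not counted among its own neighbors. Counting it would give $U(0)$ a fixed weight $1/(n+1)$, on which aggregation has no effect.

We define the *gain* $G$ by
$$\frac1G=n\,\mathbb E\sum_j w_j^2=\frac1{nd^2}\sum_{\delta,\delta'}\mathbb E|J_\delta\cap J_{\delta'}|. \tag{2.3}$$
Thus $nG$ is the effective number of votes, and $1\le G\le\min(d,K/n)$. If the lists were independent of the values $U_j(0)$, aggregation would divide the variance by exactly $G$. Theorems 3.2 and 4.1 take the actual dependence into account.

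We call the replicas *separated* if the sets $\Omega-\Omega+\tau_j$, $0\le j\le K$, are disjoint. If the image is also flat, the *columns* $(U_0(z),\dots,U_K(z))$, $z\in\Omega-\Omega$, are i.i.d., and each list is a symmetric function of $d$ columns. The overlap $\frac1n\mathbb E|J_\delta\cap J_{\delta'}|$ then depends only on the number $r$ of shared pixels, and we denote it by $S(r)$. With $r(h)=|\Omega\cap(\Omega+h)|$, there are $r(h)$ pairs such that $\delta-\delta'=h$. Hence
$$\frac1G=\frac1{d^2}\sum_h r(h)\,S(r(h)). \tag{2.4}$$

Throughout, $\alpha=n/K$ and $L=\log(e/\alpha)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section 4.1. We shall often use the following consequence of Jensen's inequality: for an event $A$ and $t>0$,
$$\mathbb E[Y\mid A]\le \frac1t\log\frac{\mathbb E e^{tY}}{\mathbb P[A]}. \tag{2.5}$$
If $\mathbb Ee^{tY}\le e^{vt^2/2}$ for all $t$, this gives $\mathbb E[Y\mid A]\le\sqrt{2v\log(1/\mathbb P[A])}$. The same bounds hold under any probability whose density is at most $1/\mathbb P[A]$.

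## 3. Square patches of any size

In this section the image is flat, the replicas are separated, and $\Omega$ is a square of $d=(2f+1)^2$ pixels.

**3.1. Arbitrary noise.** The first result does not use the form (2.1) of the noise.

**Theorem 3.1.** *Assume that the values of $U$ are i.i.d. with an arbitrary law, that the replicas are separated, and that the distance is additive. Then, for every square patch and all $1\le n\le K$,*
$$G\le CL^2 .$$

*Proof.* Let $\beta=\alpha/4$ and $m=\lceil 8\log(1/\beta)\rceil$. We shall prove that
$$S(d-s)\ge 2^{-8}\qquad\text{for } 0\le s\le d/m. \tag{3.1}$$
This is enough. Indeed, $d-r(h)\le\sqrt d\,(|h_1|+|h_2|)$, and at least $d/m^2$ integer vectors satisfy $|h_1|+|h_2|\le\sqrt d/m$. For these, $r(h)\ge d/2$, so (2.4) gives $G\le 2^9m^2$.

Since the candidates are exchangeable, we may break ties with i.i.d. uniform labels $\pi_j$, common to all patches. The scores $(D_j,\pi_j)$ are then ordered lexicographically. Fix a patch with list $J$, and $m$ disjoint blocks of $s\ge1$ pixels in it. A superscript $i$ means that the values of all the candidates on block $i$ have been resampled, while $U_0$ is kept.

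*Step 1: resampling the candidates.* We condition on $U_0$. The scores are then i.i.d. and have no atoms, so some initial segment of the order has probability exactly $\beta$. Let $\chi_j$ be the indicator that the $j$th score lies in this segment.

The signs $\epsilon_i=\operatorname{sign}(D_1^i-D_1)$ are independent and symmetric, and $(\chi_1-\chi_1^i)\epsilon_i=|\chi_1-\chi_1^i|$. Exchanging the old and new values on block $i$ shows that $\mathbb P[\chi_1=1,\chi_1^i=0]=\mathbb E[\chi_1\epsilon_i]$. By (2.5),
$$\sum_{i=1}^m\mathbb P[\chi_1=1,\ \chi_1^i=0]\le\beta\sqrt{2m\log(1/\beta)}\le \frac{\beta m}2 .$$
Thus $\mathbb P[\chi_1=\chi_1^i=1]\ge\beta/2$ on average over $i$.

The sums $\sum_{j\ge2}\chi_j$ and $\sum_{j\ge2}\chi_j^i$ are independent of this event. By Markov's inequality, they are both less than $n$ with probability at least $1/2$. When all of this happens, $1\in J\cap J^i$. After integration over $U_0$ all blocks play the same role, and therefore
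$$\mathbb E|J\cap J^1|\ge K\beta/4=n/16 .$$

*Step 2: resampling the reference as well.* Let $\mathcal F$ be generated by the labels and the columns outside block 1. Set $\omega_j=\mathbb P[j\in J\mid\mathcal F,U_0]$ and $\bar\omega_j=\mathbb P[j\in J\mid\mathcal F]$. Step 1 says that $\mathbb E\sum_j\omega_j^2\ge n/16$, whereas $nS(d-s)=\mathbb E\sum_j\bar\omega_j^2$.

Write $D_j=A_j+B_j$, where $B_j$ is the contribution of block 1. Given $\mathcal F$ and $U_0$, the $B_j$ are i.i.d. Suppose that $(A_j,\pi_j)<(A_k,\pi_k)$. If $k$ is selected, then $j$ is selected after $B_j$ and $B_k$ are exchanged. Hence $\omega_j\ge\omega_k$.

Let $J^*$ index the $n$ smallest pairs $(A_j,\pi_j)$. This set is $\mathcal F$-measurable and carries the $n$ largest $\omega_j$. Since $0\le\omega_j\le1$ and $\sum_j\omega_j=n$, we have $\sum_j\omega_j^2\le\sum_{j\in J^*}\omega_j$. It follows that $\mathbb E\sum_{j\in J^*}\bar\omega_j\ge n/16$. The Cauchy–Schwarz inequality gives $\mathbb E\sum_j\bar\omega_j^2\ge n/256$, which is (3.1). ∎

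**3.2. Gaussian noise.** Here the variance itself can be determined. Note that $\hat u$ is unbiased, by symmetry.

**Theorem 3.2.** *Assume that the image is flat, the replicas are separated, $p=0$, and the distance is Euclidean. For every square patch and all $n\le\min(d,K)$,*
$$c\left(\frac1{nL^2}+\min\Big(1,\frac Ld\Big)\right)\le\frac{\operatorname{Var}\hat u}{\sigma^2}\le C\left(\frac1{nL^2}+\min\Big(1,\frac Ld\Big)\right).$$

The second term is the noise of the reference patch, which the neighbors partly copy. The two terms balance when $L$ is of order $(d/n)^{1/3}$. The smallest variance over all $K$ is therefore of order $\sigma^2n^{-1/3}d^{-2/3}$, whereas independence would predict $\sigma^2/(nd)$.

The proof relies on an estimate for Gaussian balls.

**Lemma 3.3.** *Let $X$ be a standard Gaussian vector in $\mathbb R^d$, and let $X'$ be obtained by resampling $s$ given coordinates. Let $\mathcal B$ be a ball whose center $x$ satisfies $d/4\le|x|^2\le4d$. Set $a=\mathbb P[X\in\mathcal B]>0$ and $\ell=\min(d,\log(1/a))$. Then*

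(i) $\mathbb P[X'\in\mathcal B\mid X\in\mathcal B]\le Ce^{-c\ell s/d}$;

(ii) *if $\ell\ge C$, then* $\mathbb E[\langle X,x\rangle\mid X\in\mathcal B]\ge c\sqrt{d\ell}$.

*Proof.* Statement (i) is trivial for bounded $\ell$. We may thus assume that $\ell$, and hence $d$, exceeds a large constant.

The characteristic function of a noncentral $\chi^2_k$ variable is bounded in modulus by $(1+4t^2)^{-k/4}$. Fourier inversion gives two consequences. First, the density is at most $C/\sqrt k$ for $k\ge4$. Second, when $k\to\infty$ with noncentrality at most $4k$, the standardized density converges uniformly to the Gaussian one.

Write $D=|X-x|^2$ and $\mathcal B=\{D\le\theta\}$, and set
$$\Lambda(\lambda)=\log\mathbb Ee^{-\lambda D}=-\frac d2\log(1+2\lambda)-\frac{\lambda|x|^2}{1+2\lambda}.$$
Under the tilted law $\mathbb P_\lambda\propto e^{-\lambda D}\mathbb P$, the vector $X$ is Gaussian with mean $2\lambda x/(1+2\lambda)$ and covariance $\mathrm{Id}/(1+2\lambda)$. The variance $\Lambda''(\lambda)$ of $D$ lies between $2d/(1+2\lambda)^2$ and $18d/(1+2\lambda)^2$.

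Since $a$ is small, $\theta<\mathbb ED$, and we can choose $\lambda>0$ such that $\mathbb E_\lambda D=\theta$. Set
$$y=\frac{\lambda\sqrt d}{1+2\lambda},\qquad I=-\Lambda(\lambda)-\lambda\theta=\int_0^\lambda t\Lambda''(t)\,dt\le9d\lambda^2 .$$
Under $\mathbb P_\lambda$, the standardized density of $D$ is at least $c$ on $[-1,0]$. Hence
$$a=e^{-I}\,\mathbb E_\lambda\big[e^{-\lambda(\theta-D)}\mathbf 1_{D\le\theta}\big]\ge\frac{c\,e^{-I}}{1+y}. \tag{3.2}$$
If $\lambda\le1$, this gives $\ell\le C+y+81y^2$. If $\lambda>1$, then $y^2\ge d/9$. In both cases $y^2\ge c\ell$, and in particular $y$ is large.

(i) If $X$ and $X'$ both lie in $\mathcal B$, then $\bar D=(D+|X'-x|^2)/2\le\theta$. Let $\bar\Lambda=\log\mathbb Ee^{-\lambda\bar D}$. A computation on each resampled coordinate gives
$$\Lambda(\lambda)-\bar\Lambda\ge\frac s2\log\frac{(1+\lambda)^2}{1+2\lambda}\ge\frac{sy^2}{4d}.$$
Under the tilt $e^{-\lambda\bar D}$, the variable $\bar D$ is the sum of independent noncentral $\chi^2_{d-s}$ and $\chi^2_{2s}$ variables, divided by $1+2\lambda$ and $2+2\lambda$ respectively. Its density is therefore at most $C(1+2\lambda)/\sqrt d$. The change of measure used in (3.2) then gives $\mathbb P[\bar D\le\theta]\le Ce^{\bar\Lambda+\lambda\theta}/y$. Dividing by (3.2) proves (i).

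(ii) By (3.2), the law of $X$ given $X\in\mathcal B$ has density at most $C(1+y)$ with respect to $\mathbb P_\lambda$. Under $\mathbb P_\lambda$, the variable $\langle X,x\rangle/|x|$ is Gaussian, with mean at least $y$ and variance at most 1. By (2.5), its mean given $X\in\mathcal B$ is at least $y-\sqrt{2\log(C(1+y))}\ge y/2$. ∎

*Proof of Theorem 3.2.* We take $u^0=0$ and $\sigma=1$. The case $n=K$ is immediate, so we assume $n<K$.

*Step 1: decay of the overlap.* Let $X_j\in\mathbb R^d$ be the restriction of $U_j$ to a patch. Given the other vectors, the event $\{1\in J\}$ means that $X_1$ lies in a ball $\mathcal B$ centered at $X_0$. The Gaussian measure $a$ of this ball has the law $\mathrm{Beta}(n,K-n)$ and is independent of $X_0$. Given $1\in J$, the vector $X_0$ is thus still standard Gaussian and independent of $a$, and $a$ has mean $\mathbb Ea^2/\alpha\le2\alpha$.

Conditioning on more variables increases the second moment of a conditional probability. Hence $S(d-s)$ is at most the probability, given $1\in J$, that candidate 1 remains selected when only $s$ coordinates of $X_1$ are resampled. The condition $d/4\le|X_0|^2\le4d$ fails with probability at most $2e^{-cd}$. Lemma 3.3(i) and Jensen's inequality give
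$$S(d-s)\le C(2\alpha)^{cs/d}+Ce^{-cs}.$$
Since $d-r(h)\ge\sqrt d\,|h|_\infty$ whenever $r(h)>0$, formula (2.4) yields
$$1/G\le C\,(1/d+1/L^2)\qquad\text{for }L\le d. \tag{3.3}$$

*Step 2: covariance of two estimates.* Consider two patches containing $0$, with lists $J,J'$ and $r$ shared pixels. Let $Y_j\in\mathbb R^r$ be the restriction of $U_j$ to these pixels, and let $\omega_j=\mathbb P[j\in J\mid Y_0,\dots,Y_K]$. By conditional independence and by symmetry among the shared pixels, the covariance of the two estimates is
$$\gamma(r)=\frac1r\,\mathbb E\Big|\frac1n\sum_j\omega_jY_j\Big|^2\ge0 .$$
Moreover, $\operatorname{Var}\hat u=d^{-2}\sum_h r(h)\gamma(r(h))$, where the sum runs over the at most $4d$ shifts with $r(h)\ge1$.

Write $Y_j=\xi_jY_0/|Y_0|+Z_j$ with $Z_j\perp Y_0$. Changing the sign of one $Z_j$ preserves the joint law and all the $\omega_k$. The cross terms therefore vanish, and
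$$r\gamma(r)=\mathbb E\Big(\frac1n\sum_j\omega_j\xi_j\Big)^2+\frac{S(r)}n\,\mathbb E\big[|Z_1|^2\bigm|1\in J\cap J'\big]. \tag{3.4}$$
By convexity and (2.5), the first term is at most $\mathbb E[\xi_1^2\mid1\in J]\le4L$. In the second term, $|Z_1|^2$ is $\chi^2_{r-1}$ and the conditioning event has probability $\alpha S(r)$. Applying (2.5) to $-|Z_1|^2$ with $t=1/2$, and to $|Z_1|^2$ with $t=1/4$, gives
$$(r-1)\log2-2\log\frac1{\alpha S(r)}\le\mathbb E\big[|Z_1|^2\bigm|1\in J\cap J'\big]\le2r+4\log\frac1{\alpha S(r)}. \tag{3.5}$$

*Step 3: upper bound.* By (3.4) and (3.5), $r\gamma(r)\le CL+2rS(r)/n$. Hence $\operatorname{Var}\hat u\le CL/d+2/(nG)$, and (3.3) settles the case $L\le d$. For $L>d$, we use $\mathbb E[D_1\mid 1\in J]\le2d$, which gives
$$\operatorname{Var}\hat u\le\frac1d\,\mathbb E\big[|X_1|^2\bigm|1\in J\big]\le6 .$$

*Step 4: lower bound.* Let $c_0<1$ be small and $C_0$ be large. If $L\le c_0d$, then (3.1), (3.4) and (3.5) give $r(h)\gamma(r(h))\ge cd/n$ for at least $cd/L^2$ shifts. Thus
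$$\operatorname{Var}\hat u\ge c/(nL^2)\qquad\text{if }L\le c_0d. \tag{3.6}$$

Next, by symmetry among the pixels,
$$\mathbb E[\hat u\,U(0)]=d^{-1}\,\mathbb E[\langle X_1,X_0\rangle\mid1\in J].$$
Every ball $\mathcal B$ contributes a nonnegative amount to this expectation, as one sees by reflection in $X_0^\perp$. Suppose that $\min(L,d)\ge C_0$. Given $1\in J$, we have $a\le4\alpha$ and $d/4\le|X_0|^2\le4d$ with probability at least $1/4$. Lemma 3.3(ii) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\hat u\ge c\min(1,L/d)\qquad\text{if }\min(L,d)\ge C_0. \tag{3.7}$$

Assume first that $d\ge C_0/c_0$. If $C_0\le L\le c_0d$, both bounds apply. If $L>c_0d$, then (3.7) suffices. If $L<C_0$, then (3.6) suffices, because $n\le d$.

Only finitely many pairs $(d,n)$ remain. For each of them, $\operatorname{Var}\hat u\ge\gamma(d)/d>0$ for all $K$, and $\hat u\to U(0)$ in probability as $K\to\infty$. By Fatou's lemma, the variance is bounded below uniformly in $K$. ∎

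## 4. Large patches

We now allow periodic images, overlapping candidates and the distance (2.2). A *shape* is a finite union $\Sigma\subset\mathbb R^2$ of compact convex sets with nonempty interiors. We take $\Omega=f\Sigma\cap\mathbb Z^2$, and we denote the normalized covariogram of $\Sigma$ by
$$\rho(h)=|\Sigma\cap(\Sigma+h)|/|\Sigma| .$$

Let $Z,Z'$ be standard Gaussian vectors of $\mathbb R^K$ such that the pairs $(Z_j,Z'_j)$ are independent Gaussian pairs with correlation $\rho\in[0,1]$. Let $J(Z)$ index the $n$ smallest coordinates of $Z$. We define
$$R(\rho)=\frac1n\mathbb E|J(Z)\cap J(Z')|,\qquad \frac1{\Gamma_{K,n}(\Sigma)}=\frac1{|\Sigma|}\int_{\mathbb R^2}\rho(h)\,R(\rho(h))\,dh. \tag{4.1}$$

The set $A=\{z:1\in J(z)\}$ has Gaussian measure $\alpha$, and $R(\rho)=\mathbb P[Z\in A,Z'\in A]/\alpha$. Expanding $\mathbf 1_A$ in Hermite polynomials gives
$$R(\rho)=\sum_{k\ge0}a_k\rho^k,\qquad a_k\ge0,\quad a_0=\alpha,\quad\sum_k a_k=1. \tag{4.2}$$
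Hypercontractivity [16] gives $\mathbb P[Z\in A,Z'\in A]\le\alpha^{2/(1+\rho)}$, that is,
$$R(\rho)\le\alpha^{(1-\rho)/(1+\rho)}. \tag{4.3}$$

**4.1. The limit of the gain.** For large patches, the gain is the true variance ratio and no longer depends on the noise.

**Theorem 4.1.** *Let $u^0$ be periodic, let the noise follow (2.1), and let the offsets be periods of $u^0$. Let the distance be Euclidean or $D_{\rm weighted}$. In the latter case, if $\sigma>0$, assume that $p^2<(M+1)(1-p)^2$. Fix $\Sigma$, $K$ and $n$, and let $f\to\infty$.*

(a) *If the replicas are separated, then $G\to\Gamma_{K,n}(\Sigma)$.*

(b) *If the set of offsets is fixed and invariant under $\tau\mapsto-\tau$, and $n$ is even, then $G\to\Gamma_{K/2,n/2}(\Sigma)$.*

*In both cases, if $v=\operatorname{Var}\varphi(U(0))$ is finite, then $n\operatorname{Var}\hat\varphi_\delta\to v$ uniformly in $\delta$, and $n\operatorname{Var}\hat\varphi\to v/\lim G$.*

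For $M=255$, the condition on $p$ holds up to $p=0.94$. On a flat image, case (b) covers the square search window of [8]. Opposite offsets are then selected together, which explains the halving of $K$ and $n$.

We first reduce to an additive distance. For mixed noise, this is a version of the classical linearization of trimmed means [21].

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, there is $\theta\in(0,\infty]$ such that the additive distance $\tilde D$ associated with $\psi(x)=\min(x^2,\theta)$ satisfies*
$$\mathbb P\big[\tilde D_j\le\tilde D_k-\varepsilon\sqrt d\ \text{ and }\ D_j\ge D_k\big]\to0$$
*for all $j,k$ and $\varepsilon>0$, uniformly in $\delta$.*

*Proof.* Only $D_{\rm weighted}$ with $p>0$ requires an argument. Let $N(s)$ be the number of squared differences that are at most $s$, and let $\Psi(N)=\mathbb E(\nu-N)_+$. Then
$$D_{\rm weighted}=\int_0^\infty\Psi(N(s))\,ds .$$
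Each difference shares a pixel with at most two others, so $\operatorname{Var}N(s)\le d$. Also $\mathbb EN(s)=dF(s)+O(\sqrt d)$ uniformly in $s$, where $F$ is the distribution function of a squared difference, averaged over a period.

*Mixed noise.* The function $F$ is strictly increasing on $[0,\infty)$, and $F(0)=p^2/(M+1)<q<1$. Hence there is $\theta>0$ such that $F<q$ on $[0,\theta)$ and $F>q$ on $(\theta,\infty)$. Take $\nu$ independent of the image. Since $\tilde D=\int_0^\theta(d-N(s))\,ds$,
$$D_{\rm weighted}-\tilde D+(1-q)d\theta=\int_0^\theta\mathbb E_\nu(N(s)-\nu)_+\,ds+\int_\theta^\infty\mathbb E_\nu(\nu-N(s))_+\,ds .$$
The integrands are nonnegative, and their means are $O(\sqrt d)$ uniformly in $s$. For fixed $s\ne\theta$ the means are $O(1)$, because $\mathbb EY_+\le\operatorname{Var}Y/(4|\mathbb EY|)$ when $\mathbb EY<0$.

For $s\ge\theta+1$, we have $(\nu-N(s))_+\le(d-N(s))\mathbf 1_{\nu>N(\theta+1)}$. By the Cauchy–Schwarz and Chebyshev inequalities, this has mean at most $C\sqrt d\,e^{-cs}$. Dominated convergence shows that the sum of the two integrals has mean $o(\sqrt d)$, which proves the claim.

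*Pure impulse noise.* Take $\theta=1$, so that $\tilde D=d-N(0)$. Nonzero squared differences lie in $[1,M^2]$, and therefore
$$\Psi(N(0))\le D_{\rm weighted}\le M^2\,\Psi(N(0)).$$
Now $F(0)=q+(1-q)/(M+1)>q$. For some $\eta>0$, all candidates thus satisfy $N(0)\ge(q+\eta)d$ with probability tending to 1. In this range, the ratio of consecutive binomial probabilities is at most some $c_1<1$, so that $\Psi(N+1)\le c_1\Psi(N)$. A large enough constant advantage in $N(0)$ then forces a strictly smaller value of $D_{\rm weighted}$. ∎

*Proof of Theorem 4.1.* Let $X,X'$ be independent with the law of $U(z)$, and write the Hoeffding decomposition
$$\psi(X-X')=\mu_z+g_z(X)+g_z(X')+k_z(X,X').$$
Here $g_z$ is centered, $k_z$ is symmetric and centered in each argument, and all terms are periodic in $z$.

The variance of $k_z$ is positive. Otherwise, by continuity, $\psi(x-x')=\mu_z+g_z(x)+g_z(x')$ for all $x,x'$ in the support of $X$. Taking $x=x'$ gives $g_z=-\mu_z/2$ there, and hence $\psi(x-x')=0$ for all such $x,x'$. This is impossible, since the support has at least two points.

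In case (a), up to a term common to all candidates,
$$\tilde D_j(\delta)=\sum_{z\in\Omega-\delta}\zeta_j(z),\qquad \zeta_j(z)=g_z(U_j(z))+k_z(U_0(z),U_j(z)).$$

In case (b), the sums of $g_z(U_j(z))$ and of $g_z(U_0(z))$ over a patch differ by $O(f)$ independent centered terms. This difference is $o(\sqrt d)$ in probability. The same representation thus holds up to $o(\sqrt d)$, with $\zeta_j(z)=k_z(U_0(z),U_j(z))$. Two such terms are uncorrelated unless they involve the same pair of pixels. The sums for $\tau$ and $-\tau$ differ by $O(f)$ terms, and so they also agree up to $o(\sqrt d)$. We retain one offset from each opposite pair.

In both cases, the retained $\zeta_j(z)$ are centered and pairwise uncorrelated. Their variances are positive, periodic in $z$ and independent of $j$. They have bounded third moments and a dependency graph of bounded degree, so the central limit theorem applies to their linear combinations [5].

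Suppose that $\delta/f\to x$ and $\delta'/f\to x'$. The two patches then share $(\rho(x-x')+o(1))d$ pixels. After normalization, the two vectors of sums converge in law to a pair $(Z,Z')$ with correlation $\rho(x-x')$.

Only a bounded number of terms involve the values $U_1(0),\dots,U_K(0)$, and deleting these terms does not change the limit. The limit has no ties. By Lemma 4.2, with probability tending to 1, the lists $J_\delta,J_{\delta'}$ therefore coincide with lists that are independent of these values. In case (b), each list consists of the $n/2$ best pairs of offsets.

The values $U_j(0)$ are i.i.d. with a fixed law. For centered and square-integrable $\varphi$, we deduce that $\mathbb E\hat\varphi_\delta\to0$ and
$$\frac1n\mathbb E|J_\delta\cap J_{\delta'}|\to R(\rho(x-x')),\qquad n\,\mathbb E[\hat\varphi_\delta\hat\varphi_{\delta'}]\to v\,R(\rho(x-x')),$$
where $R$ has parameters $(K/2,n/2)$ in case (b). These limits hold along all convergent sequences and $R\circ\rho$ is continuous, so they are uniform. Averaging over $(\delta,\delta')$ gives a Riemann sum for
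$$\frac1{|\Sigma|^{2}}\iint_{\Sigma^2} R(\rho(x-x'))\,dx\,dx',$$
which equals the integral in (4.1). Taking $\delta=\delta'$ gives the statement on $\hat\varphi_\delta$. ∎

For a flat image with separated replicas, this proof does not use the geometry of $\Omega$. It shows that, for arbitrary patch domains,
$$\max_{r}|S(r)-R(r/d)|\to0\qquad(d\to\infty), \tag{4.4}$$
and likewise for the covariances.

**4.2. The squared-logarithm law.** For convex $\Sigma$, set
$$\Pi(\Sigma)=|\Sigma|\cdot|(\Sigma-\Sigma)^\circ|,$$
where $^\circ$ denotes the polar body. This is the affine invariant of the Petty and Zhang projection inequalities (see [12]). It equals $\pi^2/4$ for a disc, $2$ for a square and $3/2$ for a triangle.

**Theorem 4.3.** *For every convex shape and all $1\le n\le K$,*
$$cL^2\le\Gamma_{K,n}(\Sigma)\le CL^2 .$$
*If $n\to\infty$ and $K/n\to\infty$, then*
$$\Gamma_{K,n}(\Sigma)\sim\frac{L^2}{3\,\Pi(\Sigma)}.$$

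*Proof.* Consider the norm $\|h\|=|\Sigma|^{-1}\max_{x,x'\in\Sigma}\det(h,x-x')$. Its unit ball has area $|\Sigma|\,\Pi(\Sigma)$. Hence, for every measurable $H\ge0$,
$$\frac1{|\Sigma|}\int H(\|h\|)\,dh=\Pi(\Sigma)\int_0^\infty2sH(s)\,ds. \tag{4.5}$$
Slicing $\Sigma$ into chords parallel to $h$ gives $\rho(h)\ge1-\|h\|$, and $(1-\rho(th))/t\to\|h\|$ as $t\downarrow0$. By the Brunn–Minkowski inequality, $\sqrt\rho$ is concave on its support. Therefore
$$(1-\|h\|)_+\le\rho(h)\le(1-\|h\|/2)_+^2. \tag{4.6}$$
Integrating (4.6) and using $\int\rho=|\Sigma|$, we get $3/2\le\Pi(\Sigma)\le3$.

A change of variables gives
$$\frac{L^2}{\Gamma_{K,n}(\Sigma)}=\frac1{|\Sigma|}\int\rho(y/L)\,R(\rho(y/L))\,dy. \tag{4.7}$$
By (4.3) and (4.6), the integrand is at most $2e^{-\|y\|/4}$. By (3.1) and (4.4), $R(\rho)\ge2^{-8}$ when $1-\rho\le c/L$. The integrand is thus at least $2^{-9}$ when $\|y\|\le c$. Together with (4.5), these two bounds prove the first assertion.

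For the second, let $H_\beta(\rho)=\mathbb P[Z_1'>z\mid Z_1>z]$, where $\mathbb P[Z_1>z]=\beta$. We claim that
$$\frac\beta\alpha\,H_\beta(\rho)\,\big(1-2\,\mathbb P[\mathrm{Bin}(K-1,\beta)\ge n]\big)\le R(\rho)\le H_\alpha(\rho). \tag{4.8}$$
The upper bound is Borell's theorem [2]: among sets $A$ of given Gaussian measure, half-spaces maximize $\mathbb P[Z\in A,Z'\in A]$. For the lower bound, candidate 1 belongs to both lists if $Z_1,Z_1'<-z$ and if, in each vector, fewer than $n$ other coordinates are below $-z$.

We next recall the computation of Hüsler and Reiss [13]. Let $\beta\to0$ and $(1-\rho)\log(1/\beta)\to s$. Then $z^2\sim2\log(1/\beta)$. Given $Z_1>z$, the variable $z(Z_1-z)$ converges in law to a standard exponential variable $E$. Thus $z(Z_1'-z)$ converges to $E-2s+2\sqrt s\,X$, where $X$ is an independent standard Gaussian variable. It follows that
$$H_\beta(\rho)\to\mathbb P[X>\sqrt s]+\mathbb E\big[e^{2\sqrt sX-2s}\mathbf 1_{X\le\sqrt s}\big]=\mathbb P[X^2>s].$$

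Take $\beta=(1-\eta)\alpha$ in (4.8). Since $n\to\infty$, the binomial probability tends to 0. Letting $\eta\to0$, we obtain $R(\rho(y/L))\to\mathbb P[X^2>\|y\|]$. By dominated convergence and (4.5), the quantity (4.7) tends to $\Pi(\Sigma)\,\mathbb EX^4=3\,\Pi(\Sigma)$. ∎

The gain is small for moderate values of $K/n$. Suppose that $n\to\infty$ with $n/K=1/10$. Then (4.8) gives $R\to H_{1/10}$, whose first three coefficients in (4.2) are approximately $0.1$, $0.308$ and $0.253$. For a square, $|\Sigma|^{-1}\int\rho^{k+1}=4/(k+2)^2$. The remaining coefficients add up to less than $0.34$, and each is multiplied by at most $4/25$. The limiting gain therefore lies between $2.8$ and $3.4$, although the number of aggregated patches tends to infinity.

## 5. Choice of the patch shape

**5.1. Discs and triangles.** The quantity $\Gamma_{K,n}(\Sigma)$ is affine invariant. Its extremal shapes turn out to be the same for all $K$ and $n$.

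**Theorem 5.1.** *Let $1\le n<K$. Every shape satisfies $\Gamma_{K,n}(\Sigma)\ge\Gamma_{K,n}(\mathrm{disc})$. Every convex shape satisfies $\Gamma_{K,n}(\Sigma)\le\Gamma_{K,n}(\mathrm{triangle})$, with equality only for triangles.*

In the asymptotic regime of Theorem 4.3, replacing squares by triangles lowers the aggregated variance by one quarter.

*Proof.* Let $E_k=|\Sigma|^{-1}\int\rho^k$. By (4.2),
$$1/\Gamma_{K,n}(\Sigma)=\sum_{k\ge0}a_kE_{k+1},$$
and $a_k>0$ for some $k\ge1$. It is enough to compare each $E_k$.

First,
$$|\Sigma|^{k+1}E_k=\int\prod_{i=1}^k\mathbf 1_\Sigma(x_i)\,\mathbf 1_\Sigma(x_i-h)\,dx_1\cdots dx_k\,dh .$$
The integrand is a product of nonnegative functions of linear combinations of the variables. By the Brascamp–Lieb–Luttinger inequality [3], such an integral does not decrease when each function is replaced by its symmetric decreasing rearrangement. Hence discs maximize $E_k$.

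Now let $\Sigma$ be convex, and set
$$\phi(s)=\frac{|\{h:\sqrt{\rho(h)}>1-s\}|}{s^2\,|\Sigma|},\qquad0<s\le1 .$$
Since $\sqrt\rho$ is concave on its support and $\rho(0)=1$, we have $t\{\sqrt\rho>1-s\}\subset\{\sqrt\rho>1-ts\}$ for $0<t\le1$. Thus $\phi$ is nonincreasing. It is also left-continuous, and $\phi(1)=|\Sigma-\Sigma|/|\Sigma|$. Integration over level sets gives
$$E_k=\int_0^12k(1-s)^{2k-1}s^2\phi(s)\,ds=\frac{\mathbb E\,\phi(b_k)}{(k+1)(2k+1)},$$
where $b_k$ has the law $\mathrm{Beta}(3,2k)$. These laws decrease stochastically, and strictly, with $k$. Since $E_1=1$, we have $\mathbb E\phi(b_1)=6$, and so
$$E_k\ge\frac6{(k+1)(2k+1)} .$$
For $k\ge2$, equality holds if and only if $\phi$ is constant. As $\phi$ is nonincreasing and $\mathbb E\phi(b_1)=6$, this amounts to $|\Sigma-\Sigma|=6|\Sigma|$. By the theorem of Rogers and Shephard [18], this identity characterizes triangles among planar convex bodies. ∎

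**5.2. Perforated patches.** The logarithmic law comes from the fact that a small shift renews only a few pixels of a convex patch. This can be avoided by removing pixels. We keep each pixel of $f\Sigma\cap\mathbb Z^2$ independently with probability $\kappa\in(0,1)$, and use the resulting set $\Omega$ for all patches.

**Theorem 5.2.** *Let the image be flat and the replicas separated, with noise and distance as in Theorem 4.1. Fix $K$, $n$, $\Sigma$ and $\kappa$. As $f\to\infty$, in probability over the choice of $\Omega$,*
$$\frac1G\longrightarrow\frac1{|\Sigma|}\int\rho(h)\,R(\kappa\rho(h))\,dh\ \le\ \Big(\frac nK\Big)^{\frac{1-\kappa}{1+\kappa}} .$$
*If $v=\operatorname{Var}\varphi(U(0))$ is finite, then $n\operatorname{Var}\hat\varphi$ tends to $v$ times the same limit.*

Discarding half of the pixels thus gives a limiting gain of at least $(K/n)^{1/3}$. As $\kappa\to0$, the limiting gain approaches $K/n$, which is the largest possible value.

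*Proof.* Let $d_0$ and $r_0(h)$ refer to the full patch. For $h\ne0$, the variable $r(h)$ has mean $\kappa^2r_0(h)$, and it changes by at most 2 when one pixel is added or removed. We apply the bounded differences inequality, with a union bound over the $O(d_0)$ relevant shifts. With probability tending to 1,
$$d=\kappa d_0+o(d_0),\qquad r(h)=\kappa^2r_0(h)+o(d_0)\quad\text{uniformly in }h\ne0 .$$
By (2.4) and (4.4),
$$\frac1G=\frac1{d_0^2}\sum_{h\ne0}r_0(h)\,R\big(\kappa\,r_0(h)/d_0\big)+o(1),$$
which converges to the stated integral. The covariances are handled in the same way. Finally, $R$ is nondecreasing and $\int\rho=|\Sigma|$, so the integral is at most $R(\kappa)$. Inequality (4.3) concludes the proof. ∎

## 6. Conclusion

When neighbors are selected among exact replicas, the benefit of aggregation is governed by the speed at which a moving patch renews its list of neighbors. For large convex patches, the variance is divided by a factor of order $\log^2(eK/n)$, which does not grow with the patch area. Triangles give the best factor among convex shapes. For flat images and separated replicas, large perforated patches give a power of $K/n$.

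These results have a limited scope. Outside the Gaussian case, the finite-size bound concerns the effective number of votes, which we identify with the variance ratio only for large patches. We have analyzed linear statistics of the merged votes, including the log-likelihood of [8], but not the risk of its maximizer. Finally, the shape of a patch also affects the number of replicas available near edges. Whether triangular or perforated patches improve the restoration of natural images remains to be tested.
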